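# A Short Proof of the Non-Qualified Pontryagin Principle for Optimal Control of the Parabolic Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Pontryagin principle of Bergounioux and Zidani for state-constrained control of a semilinear parabolic obstacle problem, with its original hypotheses and its original, non-qualified conclusion. The multipliers are given by an explicit formula. The formula has a zero cost multiplier and works at every feasible point, optimal or not. Two examples show that, with the same hypotheses and the same optimality system, one cannot require the cost multiplier or the adjoint state to be nonzero.

**Keywords:** Obstacle problem, Pontryagin principle, abnormal multipliers

**AMS subject classification.** 49K20, 49J40

## 1. Introduction

This note gives an elementary proof of the main result of Bergounioux and Zidani [3, Theorems 4.2 and 4.3]. The state $y$ solves the obstacle problem

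$$
\partial_t y+Ay+f(y)+\partial\varphi(y)\ni u\ \text{ in } Q=\Omega\times]0,T[,\qquad y=0\ \text{ on }\Sigma=\partial\Omega\times]0,T[,\qquad y(0)=y_o. \tag{1.1}
$$

Here $A$ is a second order elliptic operator and $\varphi$ is the indicator function of the cone of nonnegative functions. The constraints are

$$
u\in U_{ad}=\{u\in L^p(Q)\mid u(x,t)\in\mathcal K_U(x,t)\text{ a.e.}\},\qquad \Phi(y)\in\mathcal C, \tag{1.2}
$$

and the cost is

$$
J(y,u)=\int_QF(x,t,y,u)\,dx\,dt+\int_\Omega L(x,y(x,T))\,dx .
$$

Problem $(\mathcal P)$ is to minimize $J$ over the *feasible* pairs, that is, the pairs $(y,u)$ with $y\in C(\overline Q)$ that satisfy (1.1) and (1.2).

In [3] the inequality (1.1) is rewritten as an equation with a slack variable $\xi$, subject to $y\ge0$, $\xi\ge0$ and $\int_Qy\xi=0$. We keep this formulation. The principle proved there is *non-qualified*: the multipliers are not all zero, but the multiplier of the cost may vanish. Its proof combines a renorming of $C(\overline Q)$, penalization, Ekeland's principle, diffuse perturbations, estimates for parabolic equations with measure data, and a finite codimension lemma.

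We use none of these tools. The functional $\int_Qy\xi$ is nonnegative on $\{y\ge0,\ \xi\ge0\}$, so every feasible point minimizes it on that set. The first order condition for this auxiliary minimum can be written down, and it already satisfies the whole system of [3]. The verification is in Section 4.3. The only fact needed about (1.1) is that $\xi$ is a nonnegative $L^p$ function vanishing where $y>0$. We prove this in Section 3 with one family of test functions.

The underlying idea is known in finite-dimensional bilevel and complementarity programming. There a nonzero abnormal multiplier exists at every feasible point, so that the Mangasarian–Fromovitz condition always fails; see Ye–Zhu [12], Ye–Zhu–Zhu [13] and the survey [11]. Guo and Ye [6] point out the same failure for control of ordinary differential equations with complementarity constraints. Bergounioux and Zidani themselves note that their system can degenerate when the optimal slack variable is zero [3, Remark 4.2]. What we add is that the degeneracy is present for every value of the slack variable, and so proves their theorem. We do not know of an earlier statement of this consequence.

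It is natural to ask whether a longer argument could always deliver better multipliers for the same system. Section 5 shows that it cannot. In two examples, ours are the only multipliers, up to a scalar factor and a boundary measure that does not affect the adjoint equation. For elliptic problems, examples without qualified multipliers are due to Bergounioux–Mignot [2] and, under control constraints, to Wachsmuth [10]. Section 5 is not used in the proof of the principle.

## 2. Assumptions

We work in the setting of [3]. The domain $\Omega\subset\mathbb R^n$ is bounded and of class $C^2$, and $p>n\ge2$. The set-valued map $\mathcal K_U$ is measurable, with closed values in $\mathbb R$.

**(A1)** $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y$, where $a_{ij}\in C^2(\overline\Omega)$, $a_0\in L^\infty(\Omega)$, and $(a_{ij})$ is uniformly elliptic.

**(A2)** $f\in C^1(\mathbb R)$ is increasing and globally Lipschitz.

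**(A3)–(A4)** $\varphi$ is the indicator function of $K_o=\{z\in W^{1,p}_0(\Omega)\mid z\ge0\}$, as in [3, Section 4], and $y_o\in K_o$.

**(A5)** $F$ is measurable in $(x,t)$ and $C^1$ in $y$. Both $F$ and $F'_y$ are continuous in $(y,u)$, and
$$|F|+|F'_y|\le(M_1(x,t)+m_1|u|^p)\,\eta(|y|),$$
with $M_1\in L^1(Q)$, $m_1\ge0$ and $\eta:\mathbb R^+\to\mathbb R^+$ nondecreasing.

**(A6)** $L$ is measurable in $x$ and $C^1$ in $y$, and $|L|+|L'_y|\le M_2(x)\,\eta(|y|)$ with $M_2\in L^1(\Omega)$.

**(A7)** $\Phi:C(\overline Q)\to C(\overline Q)$ is $C^1$, and $\mathcal C\subset C(\overline Q)$ is closed, convex and of finite codimension.

*Remark 2.1.* In our proof, (A5)–(A7) serve only to give a meaning to the terms in the statement. In particular, finite codimension is never used.

## 3. Regularity of the Slack Variable

Let $X=L^2(0,T;H^1_0(\Omega))$. We write $[\cdot,\cdot]$ for the pairing of $X'=L^2(0,T;H^{-1}(\Omega))$ with $X$, and set $W(0,T)=\{y\in X\mid\partial_ty\in X'\}$. A solution of (1.1) is a function $y\in W(0,T)$ with $y\ge0$ and $y(0)=y_o$, such that

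$$
\xi:=\partial_ty+Ay+f(y)-u\in X' \tag{3.1}
$$

satisfies, for almost every $t$,

$$
\langle\xi(t),z-y(t)\rangle\ge0\qquad\text{for all }z\in K_o. \tag{3.2}
$$

By density, (3.2) then holds for all nonnegative $z\in H^1_0(\Omega)$.

The next lemma is a form of the classical Lewy–Stampacchia inequality [8]; see [5] for parabolic problems. We prove it so as not to rely on any regularity theory for (1.1).

**Lemma 3.1.** *Assume (A1)–(A4). Let $u\in L^p(Q)$ and let $y$ solve (1.1). Then $\xi\in L^p(Q)$ and*

$$
0\le\xi\le(f(0)-u)^+\,\mathbf 1_{\{y=0\}}\quad\text{a.e. in }Q. \tag{3.3}
$$

*Proof.* Let $w\in X$ be nonnegative. Taking $z=y(t)+w(t)$ and $z=0$ in (3.2) gives

$$
[\xi,w]\ge0\quad\text{and}\quad[\xi,y]=0. \tag{3.4}
$$

Fix $\psi\in C_c^\infty(Q)$ with $\psi\ge0$, and put $w_\varepsilon=\psi e^{-y/\varepsilon}\in X$. Since $0\le\psi-w_\varepsilon\le\varepsilon^{-1}\|\psi\|_\infty\,y$, (3.4) yields
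$$0\le[\xi,\psi]=[\xi,w_\varepsilon].$$

The chain rule gives

$$
\partial_iw_\varepsilon=e^{-y/\varepsilon}\big(\partial_i\psi-\varepsilon^{-1}\psi\,\partial_iy\big),\qquad
[\partial_ty,w_\varepsilon]=\varepsilon\int_Qe^{-y/\varepsilon}\,\partial_t\psi\,dx\,dt .
$$

To justify the second identity, write it for time mollifications $y_h\ge0$ of $y$, where it is an integration by parts. It passes to the limit because, on a compact time interval carrying $\psi$, we have $\partial_ty_h\to\partial_ty$ strongly in $L^2(H^{-1})$ and $\psi e^{-y_h/\varepsilon}\to w_\varepsilon$ weakly in $L^2(H^1_0)$.

Now expand $[\xi,w_\varepsilon]$ by (3.1). The term containing $\varepsilon^{-1}$ is nonpositive by ellipticity, so

$$
0\le[\xi,\psi]\le\int_Qe^{-y/\varepsilon}\Big(\varepsilon\,\partial_t\psi+\sum_{i,j}a_{ij}\,\partial_jy\,\partial_i\psi+\big(a_0y+f(y)-u\big)\psi\Big)\,dx\,dt .
$$

As $\varepsilon\to0$, $e^{-y/\varepsilon}$ tends boundedly to $\mathbf 1_{\{y=0\}}$. The gradient of an $H^1$ function vanishes a.e. on its zero set [7, Lemma 7.7]. Dominated convergence therefore gives

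$$
0\le[\xi,\psi]\le\int_{\{y=0\}}(f(0)-u)^+\,\psi\,dx\,dt .
$$

Thus $\xi$ is a nonnegative distribution, hence a Radon measure, and it is dominated by the $L^p$ function on the right of (3.3). The Radon–Nikodym theorem concludes the proof. ∎

## 4. The Control Problem and Its Multipliers

### 4.1. The slack formulation

Following [3], let $(\tilde{\mathcal P})$ be the problem of minimizing $J(y,u)$ over the triples $(y,u,\xi)$, with $y\in W(0,T)\cap C(\overline Q)$ and $\xi\in L^p(Q)$, that satisfy (1.2) and

$$
\partial_ty+Ay+f(y)=u+\xi,\qquad y(0)=y_o,\qquad y\ge0,\qquad\xi\ge0,\qquad\int_Qy\,\xi\,dx\,dt=0. \tag{4.1}
$$

By Lemma 3.1, a feasible pair of $(\mathcal P)$, completed by (3.1), is feasible for $(\tilde{\mathcal P})$. Conversely, (4.1) gives $y\xi=0$ a.e., and hence (3.2). So the two problems are equivalent.

### 4.2. Statement of the principle

The Hamiltonians are

$$
H_1(x,t,y,u,q,\nu)=\nu F(x,t,y,u)+qu,\qquad H_2(y,\xi,q,\lambda)=q\xi+\lambda y\xi .
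$$

Let $\mathcal M(\overline Q)$ be the space of Radon measures on $\overline Q$, and let $\overline\Omega_T=\overline\Omega\times\{T\}$. Given $a\in L^\infty(Q)$ and bounded measures $m_Q$ on $Q$ and $m_T$ on $\overline\Omega_T$, the problem

$$
-\partial_tq+A^*q+aq=m_Q\ \text{ in }Q,\qquad q=0\ \text{ on }\Sigma,\qquad q(T)=m_T
$$

is understood in the weak sense. This means that $q\in L^1(0,T;W^{1,1}_0(\Omega))$ and

$$
\int_Q\Big(q\,\partial_t\psi+\sum_{i,j}a_{ij}\,\partial_j\psi\,\partial_iq+(a_0+a)q\psi\Big)dx\,dt=\int_Q\psi\,dm_Q+\int_{\overline\Omega_T}\psi\,dm_T \tag{4.2}
$$

for all $\psi\in C^1(\overline Q)$ vanishing on $\Sigma$ and at $t=0$.

The next two statements are Theorems 4.2 and 4.3 of [3], with the hypothesis of optimality weakened to feasibility.

**Theorem 4.1** (Principle for $(\tilde{\mathcal P})$). *Assume (A1)–(A7). Let $(\bar y,\bar u,\bar\xi)$ be feasible for $(\tilde{\mathcal P})$, for instance optimal. Then there are $\bar\nu,\bar\lambda\in\mathbb R$, $\bar\mu,\bar\theta\in\mathcal M(\overline Q)$ and $\bar q\in L^1(0,T;W^{1,1}_0(\Omega))$ such that*

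$$
(\bar\nu,\bar\lambda,\bar\mu,\bar\theta)\ne0,\qquad\bar\nu\ge0, \tag{4.3a}
$$

$$
\langle\bar\mu,z-\bar y\rangle\le0\ \text{ for all }z\in C(\overline Q),\ z\ge0,\qquad\langle\bar\theta,z-\Phi(\bar y)\rangle\le0\ \text{ for all }z\in\mathcal C, \tag{4.3b}
$$

$$
\begin{cases}
-\partial_t\bar q+A^*\bar q+f'(\bar y)\bar q=\bar\nu F'_y(x,t,\bar y,\bar u)+\bar\mu|_Q+[\Phi'(\bar y)^*\bar\theta]|_Q+\bar\lambda\bar\xi\quad\text{in }Q,\\[2pt]
\bar q=0\ \text{ on }\Sigma,\qquad
\bar q(T)=\bar\nu L'_y(x,\bar y(T))+\bar\mu|_{\overline\Omega_T}+[\Phi'(\bar y)^*\bar\theta]|_{\overline\Omega_T},
\end{cases} \tag{4.3c}
$$

$$
\bar q\in L^{\delta'}(0,T;W^{1,d'}_0(\Omega))\quad\text{whenever}\quad\frac n{2d}+\frac1\delta<\frac12, \tag{4.3d}
$$

*where $\delta',d'$ are the conjugate exponents of $\delta,d$. Moreover, for almost every $(x,t)\in Q$,*

$$
H_1(x,t,\bar y,\bar u,\bar q,\bar\nu)=\min_{v\in\mathcal K_U(x,t)}H_1(x,t,\bar y,v,\bar q,\bar\nu), \tag{4.3e}
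$$

$$
H_2(\bar y,\bar\xi,\bar q,\bar\lambda)=\min_{s\ge0}H_2(\bar y,s,\bar q,\bar\lambda), \tag{4.3f}
$$

*with $\bar y,\bar u,\bar\xi,\bar q$ evaluated at $(x,t)$.*

**Theorem 4.2** (Principle for $(\mathcal P)$). *Assume (A1)–(A7). Let $(\bar y,\bar u)$ be feasible for $(\mathcal P)$, for instance optimal. Then there are $\bar\nu,\bar\lambda,\bar\mu,\bar\theta,\bar q$, in the same spaces, such that (4.3a)–(4.3e) hold with $\bar\xi=\partial_t\bar y+A\bar y+f(\bar y)-\bar u$, and*

$$
\bar q\,\big(\partial_t\bar y+A\bar y+f(\bar y)-\bar u\big)=0\quad\text{a.e. in }Q. \tag{4.4}
$$

### 4.3. Proof of Theorems 4.1 and 4.2

Let $(\bar y,\bar u,\bar\xi)$ be feasible for $(\tilde{\mathcal P})$, and set

$$
\boxed{\ \bar\nu=0,\qquad\bar\lambda=1,\qquad\bar\mu=-\bar\xi\,dx\,dt,\qquad\bar\theta=0,\qquad\bar q=0.\ } \tag{4.5}
$$

Since $\bar\xi\in L^1(Q)$, we have $\bar\mu\in\mathcal M(\overline Q)$ and $\bar\mu|_{\overline\Omega_T}=0$. We check the six conditions.

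- (4.3a) holds because $\bar\lambda=1$ and $\bar\nu=0$.
- In (4.3b) the second inequality is trivial. For the first, $\int_Q\bar y\bar\xi=0$ gives $\langle\bar\mu,z-\bar y\rangle=-\int_Q\bar\xi z\le0$ whenever $z\ge0$.
- In (4.3c) the source term is $-\bar\xi+\bar\xi=0$ and the final datum is $0$. Hence $\bar q=0$ is a solution.
- (4.3d) holds because $\bar q=0$.
- (4.3e) holds because $H_1$ vanishes identically when $\bar\nu=0$ and $\bar q=0$.
- In (4.3f), $H_2(\bar y,s,0,1)=\bar ys$. This is nonnegative for $s\ge0$, and it vanishes at $s=\bar\xi$ because $\bar y\bar\xi=0$ a.e.

This proves Theorem 4.1.

If $(\bar y,\bar u)$ is feasible for $(\mathcal P)$, then $(\bar y,\bar u,\bar\xi)$ is feasible for $(\tilde{\mathcal P})$ by Lemma 3.1. The multipliers (4.5) satisfy (4.3), and (4.4) holds because $\bar q=0$. This proves Theorem 4.2. ∎

*Remark 4.1.* The system has a second, cruder degeneracy. Since $\bar y=0$ on $\Sigma$, one may take for $\bar\mu$ a negative Dirac mass at a point of $\Sigma$ and set all the other multipliers to zero. A similar effect at the endpoints is well known for ordinary differential equations with state constraints [1]. It disappears if only the restriction of $\bar\mu$ to $\Omega\times]0,T]$ is counted in (4.3a). The multipliers (4.5) satisfy this stronger condition as well.

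## 5. Examples

We now show that (4.3a) cannot be strengthened to $(\bar\nu,\bar\theta,\bar q)\ne0$. Throughout this section,

$$
T=1,\qquad A=-\Delta,\qquad f(y)=1+y,\qquad y_o=0,\qquad\Phi=\mathrm{Id},\qquad\mathcal C=C(\overline Q), \tag{5.1}
$$

and $\mathcal K_U$ is a fixed closed set containing $[0,1]$. The choice $\mathcal K_U=\mathbb R$ is allowed, and then (1.2) imposes no constraint. We consider the costs

$$
J_1(y,u)=\frac12\int_\Omega(y(x,1)-1)^2\,dx+\frac12\int_Qu^2\,dx\,dt,\qquad
J_2(y,u)=\int_Q\Big(\frac12(u-t)^2-y\Big)\,dx\,dt .
$$

Assumptions (A1)–(A7) hold in both cases. The cost $J_1$ is of the tracking type studied in [3, Section 5]. The cost $J_2$ shows that a final observation is not needed for the phenomenon.

**Lemma 5.1.** *For the data (5.1), every feasible triple satisfies*

$$
\int_\Omega y(x,\tau)\,dx\le\int_0^\tau\!\!\int_\Omega(u-1)^+\,dx\,dt,\qquad0\le\tau\le1 .
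$$

*Proof.* Test the equation $\partial_ty-\Delta y+y=u-1+\xi$ on $\Omega\times]0,\tau[$ with $h_\varepsilon=1-e^{-y/\varepsilon}\in X$. We have $0\le h_\varepsilon\le1$ and $\xi h_\varepsilon=0$, and the contribution of $-\Delta y+y$ is nonnegative. The chain rule in $W(0,T)$ gives

$$
\int_\Omega(y-\varepsilon h_\varepsilon)(x,\tau)\,dx\le\int_0^\tau\!\!\int_\Omega(u-1)^+\,dx\,dt .
$$

Let $\varepsilon\to0$. ∎

In particular, if $u\in U_{ad}$ and $u\le1$, then $(0,u,1-u)$ is the only feasible triple with control $u$.

**Theorem 5.1.** *Take the data (5.1) and $J=J_1$ or $J=J_2$. Then $(\tilde{\mathcal P})$ has a unique solution $(\bar y,\bar u,\bar\xi)$, and $\bar\xi>0$ in $Q$. At this solution, all multipliers satisfying the conclusion of Theorem 4.1 or of Theorem 4.2 obey*

$$
\bar\nu=0,\qquad\bar\theta=0,\qquad\bar q=0,\qquad\bar\lambda\ge0,\qquad\bar\mu=-\bar\lambda\,\bar\xi\,dx\,dt\ \text{ on }\Omega\times]0,1]. \tag{5.2}
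$$

*Proof.* We show below that in both cases the solution is unique, with $\bar y=0$ and $\bar\xi>0$. We first record what this implies for the multipliers.

Condition (4.3b) gives $\bar\mu\le0$. It also gives $\bar\theta=0$, since $\mathcal C$ is the whole space. Because $\bar\xi>0$, either of (4.3f) and (4.4) gives $\bar q=0$. The left side of (4.2) therefore vanishes. Taking first $\psi\in C_c^\infty(Q)$, and then $\psi=t\,\zeta(x)$ with $\zeta\in C_c^\infty(\Omega)$, we obtain

$$
\bar\mu|_Q=-\big(\bar\nu F'_y(x,t,0,\bar u)+\bar\lambda\bar\xi\big)\,dx\,dt,\qquad
\bar\mu|_{\Omega\times\{1\}}=-\bar\nu L'_y(x,0)\,dx . \tag{5.3}
$$

If $\bar\nu=0$, then (5.3) and $\bar\mu\le0$ yield (5.2). It remains, in each case, to identify the solution and to prove that $\bar\nu=0$.

### 5.1. Case of the cost $J_1$

By Lemma 5.1 and the inequality $(u-1)^+\le u^2/4$, every feasible triple satisfies

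$$
J_1(y,u)-J_1(0,0)\ge\frac12\int_Qu^2-\int_\Omega y(x,1)\,dx\ge\frac14\int_Qu^2 .
$$

Hence the unique solution is $(\bar y,\bar u,\bar\xi)=(0,0,1)$. Here $L'_y(x,0)=-1$, so (5.3) gives $\bar\mu|_{\Omega\times\{1\}}=\bar\nu\,dx$. Since $\bar\mu\le0\le\bar\nu$, we get $\bar\nu=0$.

### 5.2. Case of the cost $J_2$

Integrate the estimate of Lemma 5.1 in $\tau$, and use $4ab\le(a+b)^2$ with $a=1-t$ and $b=u-1$. This gives

$$
\int_Qy\le\int_Q(1-t)(u-1)^+\le\frac14\int_Q(u-t)^2 ,
$$

so that $J_2(y,u)\ge\frac14\int_Q(u-t)^2$. Hence the unique solution is $(\bar y,\bar u,\bar\xi)=(0,t,1-t)$, with cost $0$. Here $F'_y=-1$, so (5.3) and $\bar\mu\le0$ give $0\le\bar\nu\le\bar\lambda(1-t)$ for $0<t<1$. Letting $t\to1$ gives $\bar\nu=0$. ∎

## 6. Conclusion

The principle of [3] follows from formula (4.5) and the integrability of the slack variable. The proof also shows that the existence of multipliers satisfying (4.3) does not distinguish optimal points from other feasible points.

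A particular problem may have further multipliers with $\bar\nu>0$, and those do carry information. Their existence is asserted neither in the general theorems of [3] nor here, and by Theorem 5.1 it does not follow from (A1)–(A7). An informative principle therefore needs additional hypotheses or a different optimality system. For results of that kind in the elliptic case with state constraints, see Bonnans–Casas [4], Yong [14] and Neitzel–Wachsmuth [9].
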